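# A One-Sample EigenGame with the Minimum Amount of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Chapman, Aguila and Wells characterised the top-$k$ solution of a Generalised Eigenvalue Problem (GEP) as the Nash equilibrium of an unconstrained game. Their theorem assumes positive, distinct eigenvalues, and their updates need independent estimates of the two matrices. We remove both requirements. We give an unconstrained game with $2k(d+1)$ parameters whose utilities are affine in the matrices, so that one sample gives an unbiased update. For every spectrum, its local and global Nash equilibria are exactly the top-$k$ solutions. When the leading eigenvalues are simple, simultaneous gradient flow converges to an equilibrium from almost every start.

The game adds $k$ scalar feedback variables to the usual hierarchy of players. We prove that $k$ is the exact threshold among smooth, non-degenerate one-sample formulations. With fewer feedback variables, every such formulation needs quadratically many parameters in $d$ for fixed $k$, however many players it has. With none, we determine the minimum number of parameters exactly.

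## 1 Introduction

Let $A,B\in\mathbb R^{d\times d}$ be symmetric with $B\succ0$. We call $(A,B)$ a *pencil*. Its GEP
$$Aw=\lambda Bw$$
has real eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and a corresponding $B$-orthonormal eigenbasis. The first $k$ vectors of such a basis are *top-$k$ eigenvectors*, and their span is a *top-$k$ subspace*. In Canonical Correlation Analysis (CCA) and related methods, $A$ and $B$ are expectations. A streaming algorithm sees only unbiased estimates of them and should store $O(dk)$ numbers.

Building on the EigenGame of Gemp et al. (2021), Chapman et al. (2022) introduced $\Delta$-EigenGame, in which player $i$ maximises
$$w_i^\top Aw_i-\tfrac12\max(w_i^\top Aw_i,0)\,w_i^\top Bw_i-\sum_{j<i}(w_i^\top Aw_j)(w_j^\top Bw_i).\tag{1}$$
They proved that, if the leading eigenvalues are positive and distinct, the top-$k$ eigenvectors are its unique strict Nash equilibrium, up to sign.

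This result has three limitations:

- It restricts the spectrum.
- The utility multiplies $A$ by $B$, so unbiased updates need independent estimates of the two, even when the maximum is inactive.
- The dynamics are analysed with the parents of each player frozen at the solution.

The game of Gemp et al. (2023) and the objective of Chapman et al. (2024) also need positive leading eigenvalues and independent estimates.

Call a utility *one-sample* if it is affine in $(A,B)$. Substituting any unbiased estimates, however correlated, then gives unbiased gradients. In Section 2 we construct a one-sample game that solves every GEP (Theorem 1), and we prove global convergence with all players moving at once (Theorem 2).

In (1), each player depends only on earlier players. Our game breaks this hierarchy through $k$ scalars, which we call *feedback*. Section 3 shows that all $k$ are needed. The table gives the number of parameters that a one-sample formulation needs to recover the top-$k$ eigenvectors.

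| Feedback variables | Parameters | Result |
|---|---|---|
| $0$ | exactly $\binom{d+1}2+k(d-k)+\binom k2$ | Theorem 3 |
| fewer than $k$ | at least $(1-o(1))\,d^2/(18k^2)$, for fixed $k$ | Theorem 4 |
| $k$ | at most $2k(d+1)$ | Theorem 1 |

### 1.1 Notation

Throughout, $1\le k<d$. Vectors carry the Euclidean inner product and matrices the trace inner product. We write $E$ for the space of pairs of symmetric $d\times d$ matrices, and $p=(A,B)\in E$. Smooth means $C^\infty$. A *local* Nash equilibrium is a profile in which each strategy locally maximises its player's utility.

## 2 A One-Sample Game for GEPs

### 2.1 Defining the Utilities

The game has $k$ levels. Level $i$ has a *vector player* $w_i\in\mathbb R^d$, a *price player* $\mu_i\in\mathbb R$, and a *tracker* $(v_i,\beta_i)\in\mathbb R^d\times\mathbb R$. Put
$$P_i=I-\sum_{j<i}w_jv_j^\top,\qquad M_i=\overbrace{P_i^\top(A-\mu_iB)P_i}^{\text{deflated reward}}-\overbrace{\sum_{j<i}v_jv_j^\top}^{\text{overlap penalty}}.$$

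**Definition 1.** In the *one-sample EigenGame*, the three players at level $i$ have the respective utilities
$$\begin{aligned}
\mathcal U_i&=w_i^\top M_iw_i-\tfrac12(\|w_i\|^2-1)^2,\\
\mathcal V_i&=\int_0^{\mu_i}\mathcal U_i\big|_{\mu_i=t}\,dt,\\
\mathcal T_i&=v_i^\top Bw_i+\big(\beta_i-\tfrac12\|v_i\|^2\big)w_i^\top Bw_i-\tfrac12\beta_i^2 .
\end{aligned}$$

All three are polynomial in the strategies and affine in $(A,B)$. None has a tuning parameter. The price player raises the cost of variance until the vector player's utility is zero. We prove the following in Appendix A.2.

**Theorem 1 (Nash characterisation for every pencil).** *For any pencil, the local Nash equilibria and the Nash equilibria coincide. They are exactly the profiles in which, for every $i\le k$,*
$$\begin{gathered}
Aw_i=\lambda_iBw_i,\qquad \|w_i\|=1,\qquad w_j^\top Bw_i=0\quad(j<i),\\
\mu_i=\lambda_i,\qquad \beta_i=w_i^\top Bw_i,\qquad v_i=Bw_i/\beta_i .
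\end{gathered}\tag{2}$$
*If $\lambda_1>\dots>\lambda_{k+1}$, the equilibrium is unique and strict, up to signs.*

At any equilibrium, the vectors $w_i/\sqrt{\beta_i}$ are therefore $B$-orthonormal top-$k$ eigenvectors.

When every player ascends its own gradient at the same rate, we obtain
$$\begin{aligned}
\dot w_i&=2M_iw_i-2(\|w_i\|^2-1)w_i, &\dot\mu_i&=\mathcal U_i,\\
\dot v_i&=Bw_i-(w_i^\top Bw_i)v_i, &\dot\beta_i&=w_i^\top Bw_i-\beta_i .
\end{aligned}\tag{3}$$

**Theorem 2 (Global convergence of simultaneous play).** *Every solution of (3) exists for all $t\ge0$. If $\lambda_1>\dots>\lambda_{k+1}$, then from Lebesgue-almost every initial profile the solution converges exponentially fast to a Nash equilibrium.*

The proof is in Appendix A.3. It needs no projection, no separation of time scales, and no assumption on the signs of the eigenvalues.

### 2.2 Data-Streaming Version and Complexity

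Given one unbiased estimate $(\hat A,\hat B)$, substitute it into (3) and take a step of size $\eta_t$. This update is unbiased, and the learning rate is its only hyperparameter. It costs $3k$ matrix-vector products, namely $\hat AP_iw_i$, $\hat BP_iw_i$ and $\hat Bw_i$, and $O(dk^2)$ further operations. Theorem 2 concerns the mean flow of this recursion. We do not prove a finite-sample guarantee.

## 3 How Much Feedback Is Needed?

The next definition allows any number of players. It also allows the feedback to be any smooth function of the pencil.

**Definition 2.** A *one-sample scheme with feedback $f$* has variables $\mu\in\mathbb R^f$ and $\theta_s\in\mathbb R^{m_s}$ for $s=1,\dots,r$, each ranging over an open set, and smooth utilities
$$U_s=\langle\Phi_s(\mu,\theta_1,\dots,\theta_s),p\rangle+c_s(\mu,\theta_1,\dots,\theta_s).$$
It comes with smooth maps $\mu(p),\theta(p)$, defined on a non-empty open set of pencils, along which
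$$\nabla_{\theta_s}U_s=0,\qquad\nabla^2_{\theta_s}U_s\prec0\qquad(s=1,\dots,r).$$
Its *size* is $m=f+\sum_sm_s$. It *recovers* an object if some function of $(\mu(p),\theta(p))$ alone returns that object. This function need not be continuous.

Any smooth one-sample game with a smooth branch of equilibria, at which each player's own Hessian is negative definite, is a scheme. To see this, choose players that meet every cycle of the dependency graph and collect their strategies in $\mu$.

The case $f=0$ is a hierarchy like that of (1). It includes sequences of non-degenerate regressions and ordinary eigenproblems in which each stage uses the results of earlier stages. By Lemma A.1, our game is a scheme with $f=k$ and $m=2k(d+1)$ near any pencil with simple spectrum.

**Theorem 3 (Exact size without feedback).** *Among schemes with $f=0$ and any number of players:*

1. *the least size that recovers $B$-orthonormal top-$k$ eigenvectors is $\binom{d+1}2+k(d-k)+\binom k2$;*
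2. *the least size that recovers a $B$-orthonormal basis of the top-$k$ subspace is $\binom{d+1}2+k(d-k)$;*
3. *recovering the top-$k$ subspace alone requires size at least $\binom{d-k+1}2+2k(d-k)$.*

The first two values are attained by estimating all of $B$ and then solving the whitened problem. No one-sample hierarchy improves on this by even one parameter.

**Theorem 4 (The feedback threshold is $k$).** *Let $\ell=\big\lfloor(\lfloor d/k\rfloor-k)/3\big\rfloor$ and suppose $\ell\ge1$. Every scheme with $f<k$ that recovers the top-$k$ subspace has size at least $\binom{\ell+1}2$.*

For fixed $k$, schemes of size $o(d^2)$ therefore require $k$ feedback variables, and $k$ suffice. Both theorems are proved in Appendix B.

## 4 Application to CCA

For centred views $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ with $d_x\le d_y$, a single observation $(x,y)$ gives
$$\hat A=\begin{pmatrix}0&xy^\top\\yx^\top&0\end{pmatrix},\qquad \hat B=\begin{pmatrix}xx^\top&0\\0&yy^\top\end{pmatrix}.$$
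Their expectations form the CCA pencil, in which $A$ is indefinite unless it is zero. Theorems 1 and 2 apply without a shift or clipping. CCA pencils do not form an open subset of $E$, but the lower bounds still transfer.

**Corollary 5.** *Consider schemes whose utilities are affine in the joint covariance of $(X,Y)$, on an open set of positive definite covariances. For recovering the top-$k$ canonical directions of $X$, or their span, the lower bounds of Theorems 3 and 4 hold with $d=d_x$ and $B=\operatorname{Cov}(X)$.*

*Proof.* Choose a covariance in the open set with distinct positive canonical correlations $\rho_i$. In canonical coordinates it equals
$$\Sigma(A,B)=\begin{pmatrix}B&A\\A&B\end{pmatrix}\oplus I_{d_y-d_x}$$
with $A=\operatorname{diag}(\rho_i)$ and $B=I$. For nearby pencils, the canonical directions of $X$ solve $(B^{-1}A)^2u=\rho^2u$. They are thus the generalised eigenvectors of $(A,B)$, in the same order. Since $\Sigma$ is affine, the scheme restricts to a scheme for pencils. ∎

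## 5 Related Work

**Games and objectives.** The closest results are the Nash theorems of Chapman et al. (2022) and Gemp et al. (2023). The utilities in the latter are ratios. That paper also gives an asymptotic convergence theorem, and its algorithm keeps running averages of $Bw_i$, an idea our tracker adopts. The Eckart–Young objective of Chapman et al. (2024) has no spurious local minima, but it is quadratic in $B$ and its minimisers lose rank unless $\lambda_k>0$.

**Single-sample updates.** Gen-Oja (Bhatia et al., 2018) has finite-sample rates for $k=1$, using two time scales. Lipshutz et al. (2023) derive single-sample updates for the top-$k$ subspace from a minimax problem with $A\succeq0$ and a $k\times k$ dual matrix. The Lagrangian of Chen et al. (2019) also has a matrix multiplier. Our game uses $k$ scalars, and every player is at a global best response.

**Elicitation.** The number of parameters a loss needs in order to identify a statistic is its elicitation complexity (Frongillo and Kash, 2021; see Jia, 2026, for recent work). Casalaina-Martin et al. (2017) showed that losses using several observations can need far fewer. Schemes with $f=0$ are a multi-stage form of conditional elicitation (Emmer et al., 2015). Theorems 3 and 4 allow arbitrarily many stages, and Theorem 4 also allows side information.

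**Techniques.** The price variable is that of Dinkelbach (1967), and quartic norm penalties appear in Wen et al. (2016). Gao et al. (2021) apply the stable manifold theorem to a triangular eigensolver, as we do. Exploiting the symmetry of a loss's Hessian goes back to Osband's principle (see Fissler and Ziegel, 2016). The operator in Lemma B.1 is analogous to the splitting tensor of submanifold geometry (Dajczer and Tojeiro, 2019).

## 6 Conclusion

The top-$k$ solution of every GEP is the equilibrium of a one-sample game of size $O(dk)$. For fixed $k$ and large $d$, this game has the least feedback possible at that size.

Our lower bounds concern exact recovery at non-degenerate maxima, and we do not know whether the factor $k^{-2}$ in Theorem 4 is necessary. We also leave open finite-sample rates for this game and an extension of it to neural networks.

## A Proofs for the Game

### A.1 Further Notation

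Fix a level $i$ and drop its index. Put $n=\|w\|^2$ and $b=w^\top P^\top BPw\ge0$. Then $\partial\mathcal U/\partial\mu=-b$. Direct calculation gives
$$w^\top\nabla_w\mathcal U=2\mathcal U+1-n^2.\tag{4}$$
Since $A\preceq\lambda_1B$, we also have
$$\mathcal U\le(\lambda_1-\mu)b-\sum_{j<i}(v_j^\top w)^2-\tfrac12(n-1)^2.\tag{5}$$

### A.2 Proof of Theorem 1

**Lemma A.1.** *Suppose the levels $j<i$ satisfy (2). The gradients at level $i$ vanish if and only if $w$ is a unit eigenvector with eigenvalue $\mu$, is $B$-orthogonal to the earlier $w_j$, and $\beta=w^\top Bw$, $v=Bw/\beta$. At such a point $\mu\le\lambda_i$ and $H:=\nabla_w^2\mathcal U=2M-4ww^\top$. Moreover:*

1. *If $\mu<\lambda_i$, then $H$ has a positive eigenvalue.*
2. *If $\mu=\lambda_i$, all three players are at global best responses. If also $\lambda_i>\lambda_{i+1}$, these are unique up to the sign of $w$, and all three players' Hessians are negative definite.*

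*Proof.* Extend the vectors $u_j=w_j/\sqrt{\beta_j}$, $j<i$, to an ordered $B$-orthonormal eigenbasis. For $y=\sum_lx_lu_l$ we have $Py=\sum_{l\ge i}x_lu_l$ and
$$y^\top My=\sum_{l\ge i}(\lambda_l-\mu)x_l^2-\sum_{j<i}x_j^2/\beta_j.\tag{6}$$
By (4), the equations $\nabla_w\mathcal U=0$ and $\mathcal U=0$ are together equivalent to $n=1$ and $Mw=0$. By (6), this is the stated condition on $(w,\mu)$, and it implies $\mu\le\lambda_i$.

Now $b=w^\top Bw>0$. The price player and the tracker therefore have strictly concave quadratic utilities, and the tracker's maximiser is as stated.

If $\mu<\lambda_i$, then $M$ has a positive eigenvalue by (6). Its eigenvector is orthogonal to $w\in\ker M$, which proves (1).

If $\mu=\lambda_i$, then $M\preceq0$. So $\mathcal U\le0$, with equality exactly at the unit vectors of $\ker M$. When $\lambda_i>\lambda_{i+1}$ this kernel is $\mathbb Rw$, and $H\prec0$. ∎

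At a local equilibrium, all gradients vanish and $H\preceq0$ at each level. Induction on $i$ using the lemma gives (2). Conversely, the lemma shows that (2) is a Nash equilibrium, and it gives the uniqueness and strictness statements. ∎

### A.3 Proof of Theorem 2

We use Theorem 2 of Lee et al. (2019). It states that if a $C^1$ self-map of Euclidean space has an everywhere invertible derivative, then the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set.

**Existence.** Suppose the earlier levels exist for all $t\ge0$. By (5), $\mu(t)\le\bar\mu:=\max(\mu(0),\lambda_1)$. By (4), $\dot n=4\dot\mu+2(1-n^2)$, so
$$n(t)+2\int_0^tn^2=n(0)+2t+4\big(\mu(t)-\mu(0)\big).$$
The left side is non-negative, and hence
$$n(t)+|\mu(t)|+\int_0^tn^2=O(1+t),\tag{7}$$
uniformly over bounded sets of initial values $(w,\mu)$. The equations for $v$ and $\beta$ are linear. Induction on $i$ now gives global existence.

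For convergence we again use induction. Fix initial values for the earlier levels from which they converge exponentially to a solution of (2). Their velocities then decay exponentially too. Writing $g=\|\dot w\|$, we have
$$\dot{\mathcal U}=g^2-b\,\mathcal U+\epsilon(t).\tag{8}$$
The error $\epsilon=O\big(e^{-ct}n(1+|\mu|)\big)$ comes from the motion of the earlier levels, and it is integrable by (7).

Let $\mathcal U_-=\max(-\mathcal U,0)$. Almost everywhere, $\dot{\mathcal U}_-\le-b\,\mathcal U_-+|\epsilon|$. Thus $\mathcal U_-$ tends to a limit $u\ge0$, and $\int_0^\infty b\,\mathcal U_-<\infty$.

**Step 1: $u=0$ for almost every initial $(w,\mu)$.** The vector field in $(w,\mu)$ has divergence
$$2\operatorname{tr}M-2d(n-1)-4n-b.$$
If $u>0$, then $\mu(t)/t\to-u$. Also $\operatorname{tr}M=-\mu\operatorname{tr}(P^\top BP)+O(1)$, and $P$ has a non-zero limit. By (7) and Liouville's formula, the Jacobian determinant $D_t$ of the flow then grows at least like $e^{c't^2}$ for some $c'>0$.

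On the other hand, the flow is injective. By (7), the integral of $D_t$ over any ball of initial values is $O((1+t)^{d+1})$. Fatou's lemma gives $\liminf_tD_t/(1+t)^{d+1}<\infty$ almost everywhere. So $u=0$ almost everywhere, and we assume this from now on.

**Step 2: $\mu$ converges.** We have $w=Pw+\sum_{j<i}w_j(v_j^\top w)$, and the earlier levels are bounded. Hence $n\le C\big(b+\sum_{j<i}(v_j^\top w)^2\big)$. Put $z=\bar\mu+1-\mu\ge1$. Then (5) gives
$$\mathcal U\le zb-n/C-\tfrac12(n-1)^2\le zb-2c_0$$
for a constant $c_0>0$. Eventually $\mathcal U\ge-c_0$, so $zb\ge c_0$ and
$$\frac d{dt}\log z\le\frac{\mathcal U_-}z\le\frac{b\,\mathcal U_-}{c_0}.$$
The right side is integrable. Therefore $\mu$ is bounded, $b$ is eventually bounded away from zero, and $\int\mathcal U_-<\infty$. Since $\dot\mu=\mathcal U$, it follows that $\int|\mathcal U|<\infty$. So $\mu\to\mu_\infty$ and $M\to M_\infty$.

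Next, $\dot n\le4\|M\|n-4n(n-1)$ shows that $n$ is bounded. Integrating (8) gives $\int g^2<\infty$. Both $\mathcal U$ and $\dot w$ have bounded derivatives, so both tend to zero. By (4), $|n-1|=O(|\mathcal U|+g)\to0$.

**Step 3: $w$ converges.** Put $\delta=\mu-\mu_\infty$, so that $M=M_\infty-\delta P^\top BP+O(e^{-ct})$ and
$$\tfrac12\dot w=\big(M_\infty-(n-1)I\big)w+O(|\delta|+e^{-ct}).\tag{9}$$
Decompose $w=w^0+w^\perp$ orthogonally, with $w^0\in\ker M_\infty$. By (9), $\|w^\perp\|=O(g+|\delta|+e^{-ct})$, so $\|w^0\|\to1$. The definition of $\mathcal U$ gives
$$\delta b=(w^\perp)^\top M_\infty w^\perp-\tfrac12(n-1)^2-\mathcal U+O(e^{-ct}).$$
Thus $|\delta|=O(|\mathcal U|+g^2+\delta^2+e^{-ct})$. Since $\delta\to0$, the term $\delta^2$ can be absorbed, and $\delta$ is integrable.

By (9), $w^0/\|w^0\|$ moves with speed $O(|\delta|+e^{-ct})$, so it converges. Hence $w$ converges to a unit vector. The linear equations for $v$ and $\beta$ show that they converge as well.

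**Step 4: identifying the limit.** The limit is a rest point of the first $i$ levels. There $\partial\dot\mu/\partial w=\nabla_w\mathcal U=0$. The Jacobian of (3) is therefore block triangular, and each level contributes the diagonal blocks
$$-b,\qquad H,\qquad-(w^\top Bw)I,\qquad-1.$$
If $\mu_\infty<\lambda_i$, Lemma A.1 gives a positive eigenvalue. By the cited theorem, applied to the time-one map, this happens only for a null set of initial profiles. If $\mu_\infty=\lambda_i$, every block is negative definite, so convergence is exponential. Fubini's theorem completes the induction. ∎

## B Proofs of the Lower Bounds

### B.1 Setup

Write $\partial_\xi$ for differentiation in the pencil along $\xi=(\xi_A,\xi_B)\in E$, with $\mu=\mu(p)$ and $\theta=\theta(p)$. For $0\le s\le r$, define
$$K_s=\{\xi:\partial_\xi(\mu,\theta_1,\dots,\theta_s)=0\}.$$
Then $\operatorname{codim}K_0\le f$ and $\operatorname{codim}K_r\le m$.

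Put $Q_s=-\nabla_{\theta_s}^2U_s\succ0$ and $J_s\xi=\nabla_{\theta_s}\langle\Phi_s,\xi\rangle$. Differentiating $\nabla_{\theta_s}U_s=0$ gives
$$\partial_\xi\theta_s=Q_s^{-1}J_s\xi,\qquad\partial_\xi\Phi_s=J_s^\top Q_s^{-1}J_s\xi\qquad(\xi\in K_{s-1}).\tag{10}$$
In particular, $K_s=K_{s-1}\cap\ker J_s$.

Every non-empty open set contains a smaller one on which a given smooth matrix function has constant rank. By shrinking the domain finitely many times, we may assume that the spectrum is simple and that each family of subspaces below has constant dimension. Every vector in such a family then extends to a local smooth field in that family. By the constant rank theorem, the top-$k$ subspace has zero derivative along $K_r$ whenever it is recovered.

A fixed change of basis in $\mathbb R^d$ acts linearly on $E$ and preserves Definition 2. We may therefore take any chosen base pencil to be $(\operatorname{diag}(\lambda_i),I)$.

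Finally, a smooth eigenpair $(\lambda,w)$ satisfies
$$(\xi_A-\lambda\xi_B)w=(\lambda B-A)\,\partial_\xi w+(\partial_\xi\lambda)Bw.\tag{11}$$

### B.2 Proof of Theorem 3

Here $f=0$, so $K_0=E$ and $K_s=\bigcap_{j\le s}\ker J_j$. If $h\in K_s(p)$, then $\theta_1(p),\dots,\theta_s(p)$ also solve the first $s$ stationarity equations at $p+th$. These equations have an invertible block triangular Jacobian in $\theta$. Local uniqueness in the implicit function theorem gives
$$\theta_j(p+th)=\theta_j(p),\qquad K_j(p+th)=K_j(p)\qquad(j\le s)\tag{12}$$
for small $t$, locally uniformly in $(p,h)$.

**Lemma B.1.** *Let $h$ be a smooth field in $K_s$, and let $C\xi=\partial_\xi h$ at a given pencil. For $1\le j\le s$, the map $C$ preserves $K_j$, and the induced map on $K_{j-1}/K_j$ is diagonalisable with real eigenvalues. Consequently, if $\mathcal S$ is a $C$-invariant subspace, then*
$$\xi\in K_{s-1},\quad C^2\xi\in\mathcal S\quad\Longrightarrow\quad C\xi\in K_s+\mathcal S.\tag{13}$$

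*Proof.* Differentiate $J_jh=0$ along $\xi\in K_{j-1}$. By (10),
$$J_jC\xi=-S_jQ_j^{-1}J_j\xi,\qquad S_j=\nabla^2_{\theta_j}\langle\Phi_j,h\rangle.$$
Induction on $j$ gives $CK_j\subseteq K_j$. The same identity shows that $J_j$ identifies the induced map with a restriction of $-S_jQ_j^{-1}$. This matrix is similar to a symmetric one.

By diagonalisability, there is a polynomial $\psi$ with $C=\psi(C)C^2$ on $K_{s-1}/K_s$. So $C\xi-\psi(C)C^2\xi\in K_s$, which proves (13). ∎

Let $(\lambda,w)$ be the $k$-th eigenpair. Define the families
$$\mathcal L=\{(\lambda b,b):b=b^\top\},\qquad\mathcal N=\{(\lambda b,b)\in\mathcal L:bw=0\}.$$
Fix a diagonal base pencil $p$ near which the dimensions of $K_s\cap\mathcal L$, $K_s\cap\mathcal N$ and $K_s\cap\ker d\lambda$ are constant. Normalise $e_k^\top w=1$ nearby.

Let $R$ be diagonal, with $R_{kk}=0$ and $R_{jj}=(\lambda_k-\lambda_j)^{-1}$ otherwise. At $p$, (11) gives
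$$\partial_\xi\lambda=w^\top(\xi_A-\lambda\xi_B)w,\qquad\partial_\xi w=R(\xi_A-\lambda\xi_B)w.$$
Both vanish on $\mathcal L$. Put
$$\mathcal X_s=\{\partial_\xi w:\xi\in K_s,\ \partial_\xi\lambda=0\},\qquad\mathcal Y=\operatorname{span}(e_{k+1},\dots,e_d).$$
Then $\mathcal X_0=e_k^\perp$. Let $\tau\ge1$ be the first $s$ for which $d\lambda$ vanishes on $K_s$, with $\tau=r$ if there is none.

**Lemma B.2.** *Let $1\le s\le\tau$ and $(\lambda b,b)\in K_s$.*

1. *If $w^\top bw=0$, then $Rbw\in\mathcal X_s$.*
2. *If $bw=0$, then $Rb\,\mathcal X_{s-1}\subseteq\mathcal X_s$.*

*In addition, $\mathcal X_\tau\cap\mathcal Y=0$.*

*Proof.* (1) Extend $(\lambda b,b)$ to a field in $K_s\cap\mathcal L$. Its derivative is
$$C\xi=(\partial_\xi\lambda)(b,0)+(\lambda\,\partial_\xi b,\partial_\xi b).\tag{14}$$
Thus $C$ maps $\ker d\lambda$ into $\mathcal L$, and in particular preserves $\mathcal L$. Since $w^\top bw=0$, it also maps $E$ into $\ker d\lambda$.

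Because $s\le\tau$, there is $\xi\in K_{s-1}$ with $\partial_\xi\lambda=1$. By (13) with $\mathcal S=\mathcal L$, some $\eta\in K_s$ equals $(b,0)$ modulo $\mathcal L$. Then $\partial_\eta\lambda=0$ and $\partial_\eta w=Rbw$.

(2) This time extend to a field in $K_s\cap\mathcal N$, so that $(\partial_\xi b)w=-b\,\partial_\xi w$. By (14), $C$ maps $\ker d\lambda$ into $\mathcal L$, and $\mathcal L$ into $\mathcal N$.

Let $\xi\in K_{s-1}\cap\ker d\lambda$. By (13) with $\mathcal S=\mathcal N$, there is $(\lambda b',b')\in K_s$ with $b'w=-b\,\partial_\xi w$. Since $w^\top b'w=0$, part (1) gives $Rb\,\partial_\xi w\in\mathcal X_s$.

For the last statement, suppose first that $d\lambda$ does not vanish on $K_\tau$. Then $\tau=r$, and $\mathcal X_r$ lies in the top-$k$ subspace because that subspace is recovered.

Otherwise, (12) shows that $\lambda$ is constant along $p+t\xi$ for each $\xi\in K_\tau$. Put $x=\partial_\xi w$. Multiplying the eigenvector equation on this line by $w(p)^\top$ and taking the coefficient of $t^2$ gives $w^\top(\xi_A-\lambda\xi_B)x=0$. By (11), $x^\top(\lambda B-A)x=0$. This form is positive definite on $\mathcal Y$. ∎

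We now split matrices into blocks of sizes $k$ and $d-k$, and denote the diagonal blocks by the superscripts $(1)$ and $(2)$.

**Lemma B.3.** *The map $(a,b)\mapsto\big(a^{(1)},\,b^{(1)},\,a^{(2)}-\lambda b^{(2)}\big)$ is injective on $K_r$.*

*Proof.* Let $h=(a,b)\in K_r$ lie in the kernel. The top-$k$ subspace has zero derivative along $h$, so (11) gives $a_{ji}=\lambda_ib_{ji}$ for $i\le k<j$. In blocks of sizes $k-1$, $1$ and $d-k$, it follows that
$$\lambda(B+tb)-(A+ta)=\begin{pmatrix}-D_1&0&tF^\top\\0&0&0\\tF&0&D_2\end{pmatrix},$$
where $D_1,D_2\succ0$ and $F_{ji}=(\lambda-\lambda_i)b_{ji}$. In particular, $(\lambda,e_k)$ remains the $k$-th eigenpair of $p+th$ for small $t$.

We first show that $F=0$. Write the top-$k$ subspace of a nearby pencil $q$ as the graph of a linear map $G(q):\mathbb R^k\to\mathcal Y$, and put $\phi(q)=G(q)e_k$. Along $p+th$ we have $G=0$ and $w=e_k$, so there $d\phi$ is the $\mathcal Y$-component of $dw$. For $y\in\mathcal Y$ and $\xi=(ye_k^\top+e_ky^\top,0)$, solving (11) gives
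$$d\phi_{p+th}(\xi)=(D_2+t^2FD_1^{-1}F^\top)^{-1}y.\tag{15}$$

Extend $h$ to a field in $K_r$, with derivative $C$ at $p$. By (12), $\phi(q+th(q))=\phi(q)$. Differentiating in $q$ gives
$$d\phi_{p+th}=d\phi_p\,(I+tC)^{-1}.$$
Now $d\phi_p$ vanishes on $K_r$, and by Lemma B.1 the map induced by $C$ on $E/K_r$ has real eigenvalues. So this rational function of $t$ has only real poles. If $F\ne0$, the matrix in (15) has a non-real pole. Hence $F=0$.

It follows that $a=\lambda b$, that $b_{ji}=0$ for $i<k<j$, and that $bw\in\mathcal Y$. By Lemma B.2, $Rbw\in\mathcal X_\tau\cap\mathcal Y=0$. Thus $bw=0$ and $b=0\oplus b^{(2)}$.

Applying Lemma B.2(2) for $s=1,\dots,\tau$ gives
$$(Rb)^\tau\mathcal Y\subseteq\mathcal X_\tau\cap\mathcal Y=0.$$
So $D_2^{-1}b^{(2)}$ is nilpotent. It is also similar to a symmetric matrix, so it is zero. Therefore $h=0$. ∎

**Counting.** Lemma B.3 gives $\dim K_r\le\binom{d-k+1}2+\kappa$ with $\kappa=k(k+1)$.

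If a $B$-orthonormal basis $W$ is recovered, it is constant along $p+th$ for $h=(a,b)\in K_r$. Then $W^\top(B+tb)W=I$ forces $b^{(1)}=0$, and we may take $\kappa=\binom{k+1}2$. If the columns of $W$ are eigenvectors, then $a^{(1)}$ is also diagonal, and we may take $\kappa=k$.

The three lower bounds now follow from $m\ge d(d+1)-\dim K_r$.

**Attainment.** Player 1 chooses a symmetric matrix $S$ to maximise $\langle S,B\rangle-\frac12\|S\|^2$, so that $S=B$. Player 2 chooses orthonormal $y_1,\dots,y_k$ to maximise
$$\sum_{i\le k}\gamma_i\,y_i^\top S^{-1/2}AS^{-1/2}y_i.$$
The output is $(S^{-1/2}y_i)_{i\le k}$.

For part 1, take $\gamma_i=k+1-i$ and use a chart of the Stiefel manifold, which has dimension $k(d-k)+\binom k2$. For part 2, take $\gamma_i=1$ and use a chart of the Grassmannian, which has dimension $k(d-k)$.

Set $\gamma_j=0$ for $j>k$. In the rotation angles that parametrise these charts, the Hessian at the maximum is diagonal with entries $-2(\gamma_i-\gamma_j)(\lambda_i-\lambda_j)<0$. Both constructions are therefore schemes near any pencil with simple spectrum. ∎

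### B.3 Proof of Theorem 4

With feedback, (12) can fail, so we use Lie brackets in its place.

Start from a diagonal pencil in the domain. Partition the coordinates into $k$ blocks, each of size at least $\lfloor d/k\rfloor$ and each containing one of the top $k$ eigenvalues. Replace $E$ by the space of block diagonal pairs, project each $\Phi_s$ onto it, and apply Section B.1 to the restricted scheme. Locally, the top-$k$ subspace is spanned by the leading eigenvectors of the blocks. Write $\lambda_j$ for the leading eigenvalue of block $j$.

Define
$$T_0=0,\qquad T_s=T_{s-1}+\{\partial_\xi\Phi_s:\xi\in K_{s-1}\}.$$
An *$s$-pair* $(\xi,\omega)$ consists of smooth fields with $\xi\in K_{s-1}$ and $\omega-\partial_\xi\Phi_s\in T_{s-1}$. Locally, every field $\omega$ in $T_s$ belongs to an $s$-pair, and $\xi$ can be chosen to depend linearly on $\omega$ at each pencil.

**Lemma B.4.**

1. *$T_s$ is a subspace of $K_s^\perp$ of codimension at most $f$, and $\dim T_s\le m$.*
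2. *For an $s$-pair, $\langle\omega,\xi\rangle=0$ at a pencil implies $\omega\in T_{s-1}$ there.*
3. *The bracket $\big([\xi,\xi'],\ \partial_\xi\omega'-\partial_{\xi'}\omega\big)$ of two $s$-pairs is an $s$-pair.*
4. *The derivative along $K_s$ of a field in $T_s$ lies in $T_s$.*

*Proof.* Equation (10) and induction give $T_s\perp K_s$. An $s$-pair therefore satisfies $\langle\omega,\xi\rangle=(J_s\xi)^\top Q_s^{-1}J_s\xi$. If this is zero, then $\partial_\xi\Phi_s=0$, which proves (2).

The same formula shows that the surjection $K_{s-1}\to T_s/T_{s-1}$ given by $\xi\mapsto\partial_\xi\Phi_s$ has kernel $K_s$. Hence $\dim T_s=\dim K_0-\dim K_s$, which gives (1).

We prove (3) and (4) together by induction. Statement (4) is trivial for $s=0$. Fields in $K_{s-1}$ are closed under Lie brackets, and
$$\partial_\xi\partial_{\xi'}\Phi_s-\partial_{\xi'}\partial_\xi\Phi_s=\partial_{[\xi,\xi']}\Phi_s.$$
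So (4) for $s-1$ gives (3) for $s$. If $\xi\in K_s$, then $(\xi,0)$ is an $s$-pair, so (3) gives (4) for $s$. ∎

Suppose, for a contradiction, that $f<k$ and $m<\binom{\ell+1}2$. Fix a block $j$, of size $N\ge3\ell+k$, with leading eigenpair $(\lambda,w)$. Write $(\omega_A,\omega_B)$ for the block-$j$ component of $\omega\in E$.

Put $x\odot z=\frac12(xz^\top+zx^\top)$. "Modulo $w$" means modulo $\mathbb Rw$ for vectors, and modulo $w\odot\mathbb R^N$ for matrices. We use the following fact three times.

> **(∗)** If $\mathcal X,\mathcal Z\subseteq\mathbb R^N/\mathbb Rw$ have dimension at least $\ell$, the products $x\odot z$ with $x\in\mathcal X$ and $z\in\mathcal Z$ cannot all lie in one linear image of $T_s$.

To see this, pass to subspaces of dimension exactly $\ell$. Symmetrisation on $\mathcal X\otimes\mathcal Z$ has kernel $\bigwedge^2(\mathcal X\cap\mathcal Z)$. Its image therefore has dimension at least $\ell^2-\binom\ell2>m$.

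Let $\Omega$ be the $N$-dimensional space of elements $\omega_z=(w\odot z,\,-\lambda\,w\odot z)$ supported on block $j$. By (11),
$$\langle\omega_z,\xi\rangle=z^\top(\lambda B-A)\,\partial_\xi w+(z^\top Bw)\,\partial_\xi\lambda.\tag{16}$$
In particular, $\nabla\lambda$ is a non-zero multiple of $\omega_w$.

Let $\zeta_s=\dim(T_s\cap\Omega)$, and let $\chi_s$ be the dimension of $\{\partial_\xi w:\xi\in K_s\}$ modulo $w$. By (16), $\dim(K_s^\perp\cap\Omega)\ge N-1-\chi_s$. Lemma B.4(1) then gives
$$\zeta_s+\chi_s\ge N-1-f\ge3\ell.\tag{17}$$

**Step 1: much of $w$ is determined at a single stage.** Differentiate a field $\omega_z\in T_s$ along $\xi\in K_s$. The result lies in $T_s$, and its $A$-component is $\partial_\xi w\odot z$ modulo $w$. By (∗), $\zeta_s>\ell$ implies $\chi_s<\ell$, and hence $\zeta_s>2\ell$ by (17).

We have $\zeta_0=0$. Since the top-$k$ subspace is recovered, $\chi_r=0$ and so $\zeta_r\ge3\ell$. Let $s_j$ be the first stage with $\zeta_s>\ell$. Then
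$$\zeta_{s_j}-\zeta_{s_j-1}\ge\ell+1,\qquad\chi_{s_j-1}\ge2\ell.\tag{18}$$

**Step 2: at that stage, $\lambda$ cannot move.** Put $s=s_j$ and $\pi(\omega)=\omega_B+\lambda\omega_A$. Then $\pi$ vanishes on $\Omega$, and
$$\pi(\partial_\xi\omega)=\partial_\xi\big(\pi(\omega)\big)-(\partial_\xi\lambda)\,\omega_A.\tag{19}$$
We claim that *every $s$-pair $(\xi_0,\omega_0)$ with $\pi(\omega_0)\equiv0$ has $\partial_{\xi_0}\lambda\equiv0$.*

Suppose not. After shrinking the domain and rescaling the pair, we may assume $\partial_{\xi_0}\lambda\equiv1$.

Lift a complement of $T_{s-1}\cap\Omega$ in $T_s\cap\Omega$ linearly to $s$-pairs $(\xi,\omega_z)$, and impose the single linear condition $\partial_\xi\lambda=0$. By (18), this leaves a family $\mathcal P$ of dimension at least $\ell$. By Lemma B.4(2) and (16), each non-zero member satisfies
$$z^\top(\lambda B-A)\,\partial_\xi w\ne0.$$
Neither $z$ nor $\partial_\xi w$ can then be a multiple of $w$. So, over $\mathcal P$, each of them ranges over a space of dimension at least $\ell$ modulo $w$.

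Let $(\tilde\xi,\tilde\omega)$ be the bracket of $(\xi_0,\omega_0)$ with a field $(\xi,\omega_z)$ in $\mathcal P$. The functions $\partial_{\xi_0}\lambda$ and $\partial_\xi\lambda$ are the constants $1$ and $0$. Together with (19), this gives
$$\partial_{\tilde\xi}\lambda=0,\qquad\pi(\tilde\omega)=-w\odot z.$$
Now bracket any field $(\xi',\omega_{z'})$ in $\mathcal P$ with $(\tilde\xi,\tilde\omega)$. By Lemma B.4(3) and (19), we obtain an element of $T_s$ whose image under $\pi$ is $-\partial_{\xi'}(w\odot z)$. Modulo $w$, this equals $-\partial_{\xi'}w\odot z$. That contradicts (∗) and proves the claim.

Applying the claim to the pairs $(\xi,0)$ with $\xi\in K_{s_j}$ gives
$$\nabla\lambda_j\perp K_{s_j}.\tag{20}$$

**Step 3: each block uses its own feedback variable.** Carry out Steps 1 and 2 for every block, and put
$$\Lambda_s=\operatorname{span}\{\nabla\lambda_j:s_j\le s\}.$$
By (20), $\Lambda_s\subseteq K_s^\perp$. We show by induction that $\Lambda_s\cap T_s=0$. This is clear for $s=0$.

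Suppose $\omega=\sum_{s_j\le s}\alpha_j\nabla\lambda_j$ is a non-vanishing field in $T_s$, and complete it to an $s$-pair $(\xi,\omega)$. We have $\partial_\xi\lambda_j=0$ for $s_j<s$ by (20), and for $s_j=s$ by Step 2. Hence $\langle\omega,\xi\rangle=0$, and Lemma B.4(2) shows that $\omega$ is a field in $T_{s-1}$.

By the induction hypothesis, at any given pencil some block $j$ with $s_j=s$ has $\alpha_j\ne0$. On that block, $\omega_A=\alpha\,ww^\top$ for a smooth function $\alpha$ that is non-zero at this pencil.

For fields $\eta,\eta'$ in $K_{s-1}$, Lemma B.4(4) gives $\partial_\eta\partial_{\eta'}\omega\in T_{s-1}$. Its $A$-component on block $j$ is $2\alpha\,\partial_\eta w\odot\partial_{\eta'}w$ modulo $w$. By (18), this contradicts (∗). The induction is complete.

The $k$ gradients $\nabla\lambda_j$ are supported on different blocks, so $\dim\Lambda_r=k$. Both $\Lambda_r$ and $T_r$ lie in $K_r^\perp$, and they meet only in zero. Lemma B.4(1) now gives $k\le f$, a contradiction. ∎
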